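# A Short Proof of Consistency for Network Assisted Covariate Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The CN-VEC algorithm of Mao, Chakrabarti and Sarkar predicts missing node covariates by nearest-neighbor regression, using a statistic built from common-neighbor counts. Their main theorem says that this statistic concentrates even when the individual counts do not. We give a one-page proof. Up to two remainders that need only first moments, the statistic is a signed count of paths and cycles with four edges, and one variance bound for this count covers both the sparse and the dense regime. The proof uses no Poisson approximation, no exponential inequality and no conditioning on neighborhoods. It also removes the logarithmic factors from the error bounds. We then give a short proof of the accompanying nearest-neighbor theorem, and a version of the concentration bound that holds for all pairs of nodes at once.

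## 1 Introduction

Imagine a network in which only some people have reported their interests. To predict the interests of someone else, we would like to average over people who occupy a similar position in the network. But when the average degree is far below $\sqrt n$, even two people with identical latent positions rarely have a friend in common. How can their similarity be detected?

Mao, Chakrabarti and Sarkar [7] answer this with a statistic $\mathbf K_{ij}$ that compares the common-neighbor counts of $i$ and of $j$ with every third node. Their main theorem (Theorem 3.1 of [7]) shows that $\mathbf K_{ij}$ estimates a population distance between $i$ and $j$, for degrees as small as $n^{1/3}$ times a logarithmic factor. A companion result (Theorem 3.2 of [7]) shows that nearest-neighbor regression with the population distance is consistent.

The original proof treats dense and sparse networks separately. The dense case applies Bernstein's inequality to each count. The sparse case computes the mean by Poisson approximation, truncates degrees and counts by the Chernoff and Bernstein inequalities, and applies Hoeffding's inequality given the neighborhoods of $i$ and $j$. It must then estimate a conditional mean and remove the conditioning.

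We avoid these steps by starting from the identity
$$(x^2-2)\,1(x\ge2)=x^2-x+(x-2)_+,\qquad x=0,1,2,\dots,\tag{1}$$
where $y_+=\max(y,0)$. The squares turn $\mathbf K_{ij}$ into a signed count of walks of length four. The term $-x$ cancels exactly the walks that go out and retrace their steps. What remains can be handled by two moments.

Our main contribution is the resulting proof of Theorem 3.1, all of which is in Section A.1. It needs no assumption beyond independent edges with probabilities at most $\rho$. The other proofs lead to consistency of the algorithm, and Section A.1 does not depend on them. No result of [7] is used, and we do not treat its second algorithm, SVD-RBF.

Section 2 discusses earlier work, Section 3 states the model and the results, and Section 4 concludes. Full proofs are in the supplementary material.

## 2 Related work

The techniques we use are classical. What is new is the reduction of $\mathbf K_{ij}$ to a form to which they apply directly. We know of no earlier proof of the theorem other than the one in [7].

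**Node similarity and node regression:** Zhang, Levina and Zhu [10] compare rows of the squared adjacency matrix to estimate edge probabilities. Borgs, Chayes, Shah and Yu [1] compare larger neighborhoods for sparse matrix estimation. Gjorgjevski, Keriven, Barthelmé and De Castro [3] study node regression by local averaging in latent position graphs.

**Closeness testing:** Chan, Diakonikolas, Valiant and Valiant [2, Section 3] estimate a squared $\ell_2$ distance from independent Poisson counts by $\sum_k[(X_k-Y_k)^2-X_k-Y_k]$, and analyze it by Chebyshev's inequality. By Eq. (1), $\mathbf K_{ij}$ is their statistic, applied to dependent counts, plus a nonnegative remainder.

**Counting rooted subgraphs:** Bounding a variance by classifying the overlaps of two copies of a graph is the textbook argument in [6, Lemma 3.5]. Concentration of rooted counts goes back to Spencer [9]. Hopkins and Steurer [5] use second moments of sums over self-avoiding walks for community detection. Šileikis and Warnke [8, Appendix A] control all roots at once through higher central moments, and we follow that idea in Section B.

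**Nearest-neighbor regression:** Section A.2 rests, as does [7], on the standard fact that the distance to the $k_n$-th nearest sample point tends to zero [4, Lemma 6.1]. We include its proof.

## 3 Proposed Work

**Model.** We use the model of [7]. Node $i\in[n]$ has a latent vector $\mathbf z_i$ in a fixed bounded subset of $\mathbb R^d$. The adjacency matrix $\mathbf A$ is symmetric with zero diagonal. Given the latents, its entries above the diagonal are independent Bernoulli variables with means
$$\mathbf P_{ij}=\rho f(\mathbf z_i,\mathbf z_j),\qquad 0\le f\le1,\quad \rho=\rho_n\le 1 .$$
The matrix $\mathbf P$ is the conditional mean of $\mathbf A$, so its diagonal is also zero. The covariates are $\mathbf X_i=g(\mathbf z_i)+\boldsymbol\epsilon_i\in\mathbb R^p$, and they are observed on a given set $S$. The noise vectors are i.i.d., centered, and independent of the latents and the network, with variance $\sigma^2$ in each coordinate. Both $p$ and $\sigma$ are bounded.

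Let $\mathbf C=\mathbf A^2$, whose off-diagonal entries count common neighbors. For $i\ne j$, the statistic of [7] and its population counterpart are
$$\mathbf K_{ij}=\sum_{k\ne i,j}\Big[(\mathbf C_{ik}^2-2)1(\mathbf C_{ik}\ge2)+(\mathbf C_{jk}^2-2)1(\mathbf C_{jk}\ge2)-2\mathbf C_{ik}\mathbf C_{jk}\Big],$$
$$\mathbf D_{ij}=\sum_{k\ne i,j}\big((\mathbf P^2)_{ik}-(\mathbf P^2)_{jk}\big)^2 .$$
We write $x\lesssim y$ when $x$ is at most an absolute constant times $y$.

### 3.1 Concentration of the Similarity Measure

Statements (a) and (b) below are Theorem 3.1 of [7].

**Theorem 3.1.** *If $n^2\rho^3\ge1$, then for all $i\ne j$ and all values of the latents,*
$$\mathrm E|\mathbf K_{ij}-\mathbf D_{ij}|\lesssim n^{2.5}\rho^{3.5}+\min(n^2\rho^2,\;n^4\rho^6).\tag{2}$$
*In particular, $\mathbf K_{ij}=\mathbf D_{ij}+e+c$ with the following values.*

*(a) If $n\rho^2=\Omega(\log^\xi n)$ for some $\xi>1$, then $c=-4(n-2)$ and $e=O_P(n^{2.5}\rho^3\sqrt{\log n})$.*

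*(b) If $n\rho^2=o(1)$ and $n^2\rho^3=\Omega(\log^\xi n)$ for some $\xi>2.5$, then $c=0$ and $e=O_P\big(n^4\rho^6+n\rho\sqrt{\log^5 n}\big)$.*

*Both bounds on $e$ remain true without their logarithmic factors.*

*Proof Sketch.* Eq. (1) gives $\mathbf K_{ij}=W-T+R$. Here $W$ is a signed count of walks with four distinct edges, $T$ counts walks with three distinct edges, and $R$ collects the terms $(x-2)_+$. The mean of $W$ is nearly $\mathbf D_{ij}$, and its variance is $O(n^5\rho^7)$. The remainders $T$ and $R$ are nonnegative, so it suffices to bound their means. Section A.1 has the full proof. □

**Remark 3.1.** For low-rank models one often gives $\mathbf P$ diagonal entries in $[0,\rho]$. This raises each off-diagonal entry of $\mathbf P^2$ by at most $2\rho^2$, and so changes $\mathbf D_{ij}$ by at most $4n^2\rho^4$. None of our results is affected.

### 3.2 Consistency of the Algorithm

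Fix $i\notin S$. Given scores $Q_j$ for $j\in S$, let $\hat{\mathbf X}_i$ be the average of $\mathbf X_j$ over the $k_n$ nodes with the smallest scores, with ties broken by index. CN-VEC uses $Q_j=\mathbf K_{ij}$. The next two assumptions are those of [7].

**Assumption 3.1.** The function $g$ is Lipschitz with constant $L_g$.

**Assumption 3.2.** For some constants $\ell,L>0$, some $\Delta_n=o(1)$, and all $i\ne j$,
$$\ell\|\mathbf z_i-\mathbf z_j\|-\Delta_n\le\sqrt{\mathbf D_{ij}/(n^3\rho^4)}\le L\|\mathbf z_i-\mathbf z_j\|.$$

In this subsection the latents are i.i.d. from a fixed distribution $\mu$, as in the proof of Theorem 3.2 in [7]. That theorem is the case $Q_j=\mathbf D_{ij}$, $|S|=\Theta(n)$ of the following.

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold, with $k_n\to\infty$ and $k_n/|S|\to0$. Suppose the scores are functions of the latents and the network, and $\max_{j\in S}|Q_j-\mathbf D_{ij}|=o_P(n^3\rho^4)$. Then*
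$$\mathrm E\|\hat{\mathbf X}_i-g(\mathbf z_i)\|^2=o(1).$$

To take $Q_j=\mathbf K_{ij}$, we need a bound for all $j$ simultaneously, whereas Theorem 3.1 concerns one pair. The same decomposition provides it.

**Theorem 3.3.** *Let $n^2\rho^3\ge\log^2n$ and fix $\tau>0$. For large $n$, with probability at least $1-n^{-\tau}$,*
$$\max_{i\ne j}|\mathbf K_{ij}-\mathbf D_{ij}|=O\Big(n^{2.5}\rho^{3.5}\sqrt{\log n}+\min(n^2\rho^2,n^4\rho^6)+n\rho\log n\Big),\tag{3}$$
*where the constant depends only on $\tau$.*

**Corollary 3.1.** *Let Assumptions 3.1 and 3.2 hold, with $k_n\to\infty$ and $k_n/|S|\to0$. If $n^2\rho^3\ge\log^2n$ and $n\rho^2$ tends to $0$ or to $\infty$, then CN-VEC satisfies $\mathrm E\|\hat{\mathbf X}_i-g(\mathbf z_i)\|^2=o(1)$. This includes regimes (a) and (b).*

*Proof.* After division by $n^3\rho^4$, the three terms in Eq. (3) become
$$\sqrt{\frac{\log n}{n\rho}},\qquad \min\Big(\frac1{n\rho^2},\,n\rho^2\Big),\qquad \frac{\log n}{n^2\rho^3}.$$
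All tend to zero, so Theorem 3.2 applies. □

**Remark 3.2.** The right side of Eq. (3) is $O(n^{2.5}\rho^3\sqrt{\log n})$ in regime (a). By the AM-GM inequality, it is $O(n^4\rho^6+n\rho\log n)$ in regime (b). So the rates of [7] also hold uniformly over pairs, with polynomially small failure probability.

**Remark 3.3.** Neither regime of [7] includes $n\rho^2=\Theta(1)$, and we make no consistency claim for CN-VEC there. The minimum in Eq. (3) comes only from $R$. Hence the modified score $\sum_{k\ne i,j}[(\mathbf C_{ik}-\mathbf C_{jk})^2-\mathbf C_{ik}-\mathbf C_{jk}]=W-T$ satisfies Corollary 3.1 with no condition on $n\rho^2$.

## 4 Conclusion

The CN-VEC statistic is, up to two remainders, a signed count of paths and cycles with four edges. Its concentration therefore follows from counting how two such subgraphs can overlap. One calculation serves sparse and dense networks, and it gives slightly sharper bounds than the original analysis.

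## References

[1] Christian Borgs, Jennifer Chayes, Devavrat Shah, and Christina Lee Yu. Iterative collaborative filtering for sparse matrix estimation. *arXiv:1712.00710*, 2017.

[2] Siu-On Chan, Ilias Diakonikolas, Gregory Valiant, and Paul Valiant. Optimal algorithms for testing closeness of discrete distributions. *arXiv:1308.3946*, 2013.

[3] Martin Gjorgjevski, Nicolas Keriven, Simon Barthelmé, and Yohann De Castro. Node regression on latent position random graphs via local averaging. *Journal of Machine Learning Research*, 27:1–49, 2026.

[4] László Györfi, Michael Kohler, Adam Krzyżak, and Harro Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[5] Samuel B. Hopkins and David Steurer. Bayesian estimation from few samples: community detection and related problems. *arXiv:1710.00264*, 2017.

[6] Svante Janson, Tomasz Łuczak, and Andrzej Ruciński. *Random Graphs*. Wiley, 2000.

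[7] Xueyu Mao, Deepayan Chakrabarti, and Purnamrita Sarkar. Consistent nonparametric methods for network assisted covariate estimation. In *International Conference on Machine Learning*, PMLR 139, pages 7435–7446, 2021.

[8] Matas Šileikis and Lutz Warnke. Counting extensions revisited. *arXiv:1911.03012*, 2019.

[9] Joel Spencer. Counting extensions. *Journal of Combinatorial Theory, Series A*, 55(2):247–255, 1990.

[10] Yuan Zhang, Elizaveta Levina, and Ji Zhu. Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*, 104(4):771–783, 2017.

# Supplementary Material

Sections A.1 and A.2 prove Theorems 3.1 and 3.2, and Section B proves Theorem 3.3. The latents are held fixed in Sections A.1 and B.

## A Analysis of CN-VEC (Proof of Theorems 3.1 and 3.2)

### A.1 Concentration for one pair (Proof of Theorem 3.1)

Fix $i\ne j$ and assume $n^2\rho^3\ge1$, so that also $n\rho\ge1$. A *walk* will mean a sequence $\gamma=(a,u,k,v,b)$ of nodes, with consecutive entries distinct, such that $a,b\in\{i,j\}$ and $k\notin\{i,j\}$. Its sign $\chi_\gamma$ is $+1$ if $a=b$ and $-1$ otherwise. Put $\mathbf A_\gamma=\mathbf A_{au}\mathbf A_{uk}\mathbf A_{kv}\mathbf A_{vb}$, and define $\mathbf P_\gamma$ likewise. A walk is a *trail* if its four undirected edges are distinct. Let
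$$W=\sum_{\text{trails }\gamma}\chi_\gamma\mathbf A_\gamma,\qquad R=\sum_{k\ne i,j}\big[(\mathbf C_{ik}-2)_++(\mathbf C_{jk}-2)_+\big],$$
and let $T$ be the sum of $\mathbf A_\gamma$ over the walks with exactly three distinct edges.

**Lemma A.1.** *We have $\mathbf K_{ij}=W-T+R$, and*
$$|\mathrm EW-\mathbf D_{ij}|\le4n^2\rho^4,\qquad \mathrm ET\le4n^2\rho^3,\qquad \mathrm ER\le2\min(n^2\rho^2,n^4\rho^6).$$

*Proof.* Apply Eq. (1), and expand $(\mathbf C_{ik}-\mathbf C_{jk})^2$ and its population version into walks. This gives
$$\mathbf K_{ij}=\sum_\gamma\chi_\gamma\mathbf A_\gamma-\sum_{k\ne i,j}(\mathbf C_{ik}+\mathbf C_{jk})+R,\qquad \mathbf D_{ij}=\sum_\gamma\chi_\gamma\mathbf P_\gamma .$$
The two middle edges of a walk contain $k$, and the two outer edges do not. So a walk that is not a trail has $u=v$ or $(u,v)=(b,a)$, and there are at most $4n^2$ such walks. Those of the form $(a,u,k,u,a)$ contribute exactly $\sum_{k\ne i,j}(\mathbf C_{ik}+\mathbf C_{jk})$. The others have $a\ne b$ and three distinct edges, so they contribute $-T$. This proves the identity and the bound on $\mathrm ET$.

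The bound on $\mathrm EW$ follows because $\mathrm E\mathbf A_\gamma=\mathbf P_\gamma$ for trails, while $\mathbf P_\gamma\le\rho^4$ for the at most $4n^2$ other walks.

Finally, $(x-2)_+\le\binom xm$ for $m=1$ and for $m=3$. The variable $\binom{\mathbf C_{ik}}m$ counts sets of $m$ common neighbors of $i$ and $k$, so its mean is at most $n^m\rho^{2m}$. The same holds for $j$, and summing over $k$ bounds $\mathrm ER$. □

**Lemma A.2.** $\operatorname{var}(W)\lesssim n^5\rho^7$.

*Proof.* We use one observation about a trail $(a,u,k,v,b)$:

$(*)$ *Any $s$ of its edges touch at least $\min(s,3)$ of the three interior positions $u,k,v$.*

This is clear for $s=4$. For $s\le3$, pick an edge outside the set, and send each of the $s$ edges to its end nearer to that edge in the sequence. These ends are distinct interior positions.

There are at most $4n^3$ trails. Fix one, $\gamma$. By $(*)$, a trail $\gamma'$ sharing exactly $s\ge1$ edges with $\gamma$ has nodes of $\gamma$ in at least $\min(s,3)$ interior positions. So there are $O(n^{3-\min(s,3)})$ such trails, and each has $|\operatorname{cov}(\mathbf A_\gamma,\mathbf A_{\gamma'})|\le\rho^{8-s}$. Edge-disjoint trails give independent variables. Summing over $s=1,2,3,4$,
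$$\operatorname{var}(W)\lesssim n^3\big(n^2\rho^7+n\rho^6+\rho^5+\rho^4\big)\lesssim n^5\rho^7,$$
since $n\rho\ge1$ and $n^2\rho^3\ge1$. □

*Proof of Theorem 3.1.* Since $T,R\ge0$,
$$\mathrm E|\mathbf K_{ij}-\mathbf D_{ij}|\le\sqrt{\operatorname{var}(W)}+|\mathrm EW-\mathbf D_{ij}|+\mathrm ET+\mathrm ER .$$
The two lemmas and $n^2\rho^4\le n^2\rho^3\le n^{2.5}\rho^{3.5}$ give Eq. (2).

In both regimes $n^2\rho^3\ge1$ for large $n$. In regime (a) we eventually have $n\rho^2\ge1$, so $n\le n^2\rho^2\le n^{2.5}\rho^3$. As $|c|\le4n$, this gives $\mathrm E|e|\lesssim n^{2.5}\rho^3$. In regime (b), the AM-GM inequality gives $n^{2.5}\rho^{3.5}\le n^4\rho^6+n\rho$, so $\mathrm E|e|\lesssim n^4\rho^6+n\rho$. Markov's inequality finishes both cases. □

### A.2 The nearest-neighbor estimator (Proof of Theorem 3.2)

*Proof of Theorem 3.2.* Let $h_n$ be the $k_n$-th smallest of the distances $\|\mathbf z_j-\mathbf z_i\|$, $j\in S$. Fix $\delta>0$. Almost surely $\mathbf z_i$ lies in the support of $\mu$, so the ball $B$ of radius $\delta$ around it has $\mu(B)>0$. Given $\mathbf z_i$, the number of $j\in S$ with $\mathbf z_j\in B$ is binomial with parameters $|S|$ and $\mu(B)$. Since $k_n/|S|\to0$, the law of large numbers and bounded convergence give $\mathrm P(h_n>\delta)\to0$.

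Put $\eta_n=\max_{j\in S}|Q_j-\mathbf D_{ij}|/(n^3\rho^4)=o_P(1)$. By the upper bound in Assumption 3.2, at least $k_n$ nodes of $S$ satisfy
$$Q_j/(n^3\rho^4)\le L^2h_n^2+\eta_n .$$
Hence all selected nodes satisfy it. Let $r_n$ be the largest value of $\|\mathbf z_j-\mathbf z_i\|$ among the selected nodes. The lower bound in Assumption 3.2 gives
$$\ell r_n\le\Delta_n+\sqrt{L^2h_n^2+2\eta_n}=o_P(1).$$
The latents are bounded, so $\mathrm Er_n^2\to0$. The noise is centered and independent of the latents and the selected set, so Assumption 3.1 gives
$$\mathrm E\|\hat{\mathbf X}_i-g(\mathbf z_i)\|^2\le L_g^2\,\mathrm Er_n^2+p\sigma^2/k_n\to0 .\qquad\square$$

## B Concentration for all pairs (Proof of Theorem 3.3)

We keep the notation of Section A.1. The count in Lemma A.2 extends to higher moments.

**Lemma B.1.** *There is an absolute constant $M$ such that, for every even $q\ge2$ with $q^2\le n^2\rho^3$,*
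$$\mathrm E(W-\mathrm EW)^q\le(Mq\,n^5\rho^7)^{q/2}.$$

*Proof.* The hypothesis implies $q\le n\rho$. Expand the moment over $q$-tuples of trails. Multiplying out each product shows that
$$\Big|\mathrm E\prod_{h=1}^q(\mathbf A_{\gamma_h}-\mathbf P_{\gamma_h})\Big|\le2^q\rho^{|\gamma_1\cup\dots\cup\gamma_q|},$$
where $|\cdot|$ counts distinct edges. Join two indices when their trails share an edge. The expectation vanishes if some index is isolated, so only tuples with $r\le q/2$ components contribute. Choose a rooted spanning tree in each component. There are at most $\binom qr q^{q-r}$ rooted forests on $[q]$ with $r$ roots.

Fix such a forest, and choose the trails in an order in which parents precede children. Charge each trail a factor $\rho$ for each of its edges outside the union $H$ of the earlier trails.

A root shares no edge with $H$, since all earlier trails lie in other components. Its choices therefore have total weight at most $4n^3\rho^4$.

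Suppose a child has $s\ge1$ edges in $H$, and put $m=\min(s,3)$. By $(*)$, at least $m$ of its interior positions hold nodes of $H$, and $H$ has at most $5q$ nodes. One of these positions lies on an edge shared with the parent, and so holds a node of the parent. There are thus $O(q^{m-1}n^{3-m})$ such children, each of weight $\rho^{4-s}$. The total weight is
$$O(n^2\rho^3+qn\rho^2+q^2\rho+q^2)\le M_0n^2\rho^3$$
for an absolute constant $M_0\ge4$.

Summing over forests,
$$\mathrm E(W-\mathrm EW)^q\le(2M_0)^q\sum_{r\le q/2}\binom qr(n^3\rho^4)^r(qn^2\rho^3)^{q-r}\le(4M_0)^q(q\,n^5\rho^7)^{q/2},$$
where the last step uses $qn^2\rho^3\le n^3\rho^4$. □

*Proof of Theorem 3.3.* Constants may now depend on $\tau$. Put $t=(\tau+3)\log n$. Since $n\rho\ge n^{1/3}$, we have $t\le n\rho$ for large $n$. We exclude $O(n^2)$ events, each of probability $O(n^{-\tau-3})$, so the total failure probability is at most $n^{-\tau}$ for large $n$.

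*The term $W$.* Let $q$ be the largest even integer not exceeding $\log n$. By Lemma B.1 and Markov's inequality,
$$\mathrm P\Big(|W-\mathrm EW|>\mathrm e^{\tau+3}\sqrt{Mq\,n^5\rho^7}\Big)\le\mathrm e^{-(\tau+3)q}=O(n^{-\tau-3}).$$
So we may assume $|W-\mathrm EW|=O(n^{2.5}\rho^{3.5}\sqrt{\log n})$ for every pair.

*The term $T$.* A sum $Y$ of independent Bernoulli variables satisfies $\mathrm E\exp(Y)\le\exp(2\mathrm EY)$, and hence $\mathrm P(Y\ge2\mathrm EY+t)\le\mathrm e^{-t}$. So we may assume that all degrees are at most $3n\rho$ and that all off-diagonal entries of $\mathbf C$ are at most $2n\rho^2+t$. A walk contributing to $T$ is either $(a,u,k,u,b)$, with $u$ a common neighbor of $i$ and $j$, or $(a,b,k,a,b)$, with $k$ such a neighbor. Therefore
$$T\le2\mathbf C_{ij}(3n\rho+1)=O(n^2\rho^3+n\rho\log n).$$

*The term $R$.* We have $R\le R_i+R_j$, where $R_i=\sum_{k\ne i}(\mathbf C_{ik}-2)_+$. If $n\rho^2\ge1$, the degree bound gives $R_i\le(3n\rho)^2$, which suffices.

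Now let $n\rho^2<1$, and let $N$ be the set of neighbors of $i$. The terms of $R_i$ with $k\in N$ contribute at most $3n\rho t$. For the other terms, condition only on $N$, with $|N|\le3n\rho$. The counts $\mathbf C_{ik}=\sum_{u\in N}\mathbf A_{uk}$ for $k\notin N\cup\{i\}$ involve disjoint sets of edges, none incident to $i$, so they are independent. Also $\mathrm P(\mathbf C_{ik}=m\mid N)\le(3n\rho^2)^m/m!$, which gives
$$\mathrm E\big[\exp((\mathbf C_{ik}-2)_+)\mid N\big]\le1+\sum_{m\ge3}\frac{(3\mathrm e\,n\rho^2)^m}{m!}\le1+\mathrm e^{3\mathrm e}n^3\rho^6 .$$
Multiply over $k$ and apply Markov's inequality. These terms sum to more than $\mathrm e^{3\mathrm e}n^4\rho^6+t$ with conditional probability at most $\mathrm e^{-t}$.

In both cases $R=O\big(\min(n^2\rho^2,n^4\rho^6)+n\rho\log n\big)$. Combining the three bounds with Lemma A.1 gives Eq. (3). □
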